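# How Far Can Fold Ensembles Go? Limits of Model-Agnostic Private Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lebeda, Even, Bellet and Josse (2025) estimate average treatment effects (ATE) privately by averaging black-box nuisance models across folds and adding Gaussian noise whose scale does not involve the dimension. We determine the best accuracy their method can reach over all learners and all numbers of folds. Take $n$ records, $\zeta$-Gaussian differential privacy, and one categorical confounder with $d$ levels. With folds of comparable size, the optimal mean squared error has exact order $1/n+d/(n\zeta\log(n\zeta))$. At a constant budget, root-$n$ estimation therefore requires $d=O(\log n)$, compared with $d=O(\sqrt n\log n)$ without privacy. With folds of geometrically increasing size, the same estimator attains $1/n+d^2/(n\zeta)^2$ up to logarithms. We prove that only logarithmic factors remain to be gained, even by an adaptive sequence of Gaussian releases of bounded statistics summed over arbitrary overlapping blocks. Privacy itself does not impose this cost: there are regimes where all such methods converge at best logarithmically, while a simple private estimator is root-$n$ consistent.

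## 1 Introduction

Observational studies estimate treatment effects by adjusting for confounders, often with flexible regression methods. When the records are sensitive, the published effect should satisfy differential privacy (DP). Private versions of these regression methods are often unavailable or inaccurate, so it is attractive to leave them alone and protect only the final number.

Lebeda et al. (2025) give a general way to do so. They fit arbitrary bounded learners on $K$ disjoint folds and average the predictions. One record then moves the ATE estimate by $O(1/K)$. Their utility theorem gives the root-$n$ rate for $K\asymp\sqrt n$, with no dependence on the dimension, provided that the averaged nuisance models converge fast enough.

This proviso is delicate, because each model sees only about $\sqrt n$ records. The authors observe that averaging repairs the variance of small-fold models but not their bias. However, their framework accepts any learner, including one designed solely to cancel the bias of the final average. A counterexample for a particular learner therefore says little about the framework. We ask what the best learner can achieve.

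**Contributions.** We answer this question for a categorical confounder.

*(i)* We find the exact rate of the framework with balanced folds, including the logarithm (Theorem 1). The obstruction also occurs at fixed distributions with very light tails (Corollary 1).

*(ii)* We prove a lower bound for a much larger class of methods, allowing blocks of any size, arbitrary overlap, vector-valued statistics and any number of adaptive rounds (Theorem 2).

*(iii)* We show that unequal folds make the original one-round estimator match this bound up to logarithms (Theorem 3).

| Method | Mean squared error, in addition to $1/n$ |
|---|---|
| Balanced folds, best learners | $d/(n\zeta\log(n\zeta))$, up to constants |
| Arbitrary folds, best learners | $d^2/(n\zeta)^2$, up to logarithms |
| Best adaptive Gaussian block sums | $d^2/(n\zeta)^2$, up to logarithms |
| A private stratified estimator | $O\big(d^2/n^2+1/(n\zeta)^2\big)$ |

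## 2 Preliminaries

### 2.1 Causal Inference Framework

The dataset $\mathcal D$ consists of $n\ge2$ i.i.d. records $Z_i=(X_i,A_i,Y_i)$ with binary treatment and outcome. Write $\pi(x)=\mathbb P(A=1\mid X=x)$ and $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$. Under consistency and unconfoundedness, the ATE is
$$\tau(P)=\mathbb E_P[\mu_1(X)-\mu_0(X)].$$

Fix $\eta\in(0,1/3]$. For $d\ge1$, let $\mathcal P_d$ be the set of laws with $X\in\{0,\dots,d\}$ and $\pi(X)\in[\eta,1-\eta]$. The *risk* of an estimator is $\sup_{P\in\mathcal P_d}\mathbb E_P(\hat\tau-\tau(P))^2$.

### 2.2 Differential Privacy

An algorithm is $\zeta$-Gaussian differentially private ($\zeta$-GDP) if testing between its output laws on two datasets that differ in one record is no easier than testing $\mathcal N(0,1)$ against $\mathcal N(\zeta,1)$. The *sensitivity* of a statistic is its largest change between two such datasets. Adding $\mathcal N(0,\Delta^2/\zeta^2)$ to a statistic of sensitivity $\Delta$ gives $\zeta$-GDP (Dong et al., 2022).

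Throughout, $1/n\le\zeta\le\zeta_{\max}$ for an arbitrary fixed $\zeta_{\max}$. Constants in $\lesssim$ and $\asymp$ depend only on $\eta$ and $\zeta_{\max}$.

### 2.3 Fold Estimators

We recall the construction of Lebeda et al. (2025). The indices are partitioned in advance into $K\ge2$ nonempty folds $\mathcal I_k$, and $k(i)$ denotes the fold of $i$. On fold $k$, a learner returns $\hat\mu_0^{(k)},\hat\mu_1^{(k)},\hat\pi^{(k)}$ with
$$|\hat\mu_a^{(k)}|\le B_\mu,\qquad 1/B_\pi\le\hat\pi^{(k)}\le1-1/B_\pi,$$
where $B_\mu\ge1$. The learners may be randomized and may differ between folds.

Record $i$ is scored using the models from the other folds. Outcome predictions are averaged, and so are the inverse propensities $1/\hat\pi^{(k)}$ and $1/(1-\hat\pi^{(k)})$. The score $\Gamma(Z;\mu,\pi)$ is one of the following, and satisfies $|\Gamma|\le b$.

| Score | $\Gamma$ | $b$ |
|---|---|---|
| G-Formula | $\mu_1-\mu_0$ | $2B_\mu$ |
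| IPW | $\frac{AY}{\pi}-\frac{(1-A)Y}{1-\pi}$ | $B_\mu B_\pi$ |
| AIPW | $\mu_1-\mu_0+\frac{A(Y-\mu_1)}{\pi}-\frac{(1-A)(Y-\mu_0)}{1-\pi}$ | $2B_\mu(1+B_\pi)$ |

Each score is separately affine in the outcome predictions and in the inverse propensities. The released estimate can thus be written
$$\hat\tau_{\rm DP}=\frac1{n(K-1)^2}\sum_{i=1}^n\ \sum_{k,k'\ne k(i)}\Gamma\big(Z_i;\hat\mu^{(k)},\hat\pi^{(k')}\big)+\mathcal N(0,\sigma^2),\tag{1}$$
$$\sigma=\frac{2b}{\zeta}\Big(\frac1n+\frac1{K-1}\Big).$$
Their Theorem 1 shows that (1) is $\zeta$-GDP.

We call (1) a *fold estimator*, and call it *balanced* if every fold has at most $2n/K$ records. Let $R_{\rm fold}$ be the infimum of the risk over all fold estimators, and $R_{\rm bal}$ the infimum over balanced ones. Both infima range over the score, the partition, the bounds and the learners.

## 3 Related Work

Lee et al. (2019) and Ohnishi and Awan (2024) privatize a parametric propensity model, and Koga et al. (2024) privatize matching on discrete covariates. Fold estimators descend from subsample-and-aggregate (Nissim et al., 2007). Smith (2011) analyzes its trade-off between bias and noise for regular estimators. These works give guarantees for particular procedures.

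Linder et al. (2025) and Steinke and Steinke (2026) bound from below the number of evaluations needed to privatize a *worst-case* black box. We allow the *best* black box and unlimited evaluations, and restrict how the values are combined. Dwork and Feldman (2018) prove dimension-dependent lower bounds for individual private predictions. Those do not give bounds for an ATE, where prediction errors can cancel. Derumigny and Schmidt-Hieber (2023) study general lower bounds on the bias–variance trade-off.

Without privacy, Zeng et al. (2024) prove the lower bound $1/n+d^2/(n\log n)^2$ for categorical confounders, and Tan and Syrgkanis (2026) give a matching estimator. Both use the duality between moment matching and polynomial approximation (Lepski et al., 1999; Jiao et al., 2015; Wu and Yang, 2016). Our hard distributions adapt those of Zeng et al., including the change of measure used by Wu and Yang. The main new step is to show that moment matching also defeats adaptive Gaussian block sums, at a scale where the data themselves are informative.

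Our upper bounds borrow three ideas. Laguerre polynomials control bias as in Orlitsky et al. (2016). The low sensitivity of polynomial estimators is used as in Acharya et al. (2018). The unequal folds implement a multilevel telescoping sum (Giles, 2008; Blanchet and Glynn, 2015), a device that Ghazi et al. (2024) use in private optimization.

## 4 Limits of Private Fold Ensembles

We first treat balanced folds, then a general class of aggregation schemes, and finally unequal folds. The proofs are in the appendix.

### 4.1 Balanced Folds

**Theorem 1 (Exact rate).** *For all $n,d,\zeta$ as above,*
$$R_{\rm bal}\asymp1\wedge\Big(\frac1n+\frac{d}{n\zeta\log(e+n\zeta)}\Big).$$

The reason is that every term of (1) depends on only $O(m)$ records, where $m=n/K$. We show that the smallest worst-case bias of a bounded statistic of $m$ records has order $d/(m\log m)$. This holds even when that quantity is far below the sampling error $m^{-1/2}$, where risk lower bounds say nothing about bias. Balancing it against the noise $m/(n\zeta)$ gives the rate.

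At a constant budget, balanced folds achieve risk $O(1/n)$ if and only if $d=O(\log n)$. This does not contradict the utility theorem of Lebeda et al., which is conditional on nuisance rates. It shows that the dimension, although absent from the noise, returns through the bias for every choice of learners.

The worst distribution in Theorem 1 depends on $n$, whereas their theorem concerns a fixed distribution. Fixing the distribution does not remove the obstruction. Let $\mathcal P_\infty$ be the set of laws with $X\in\{0,1,2,\dots\}$, overlap $\eta$, and $\mathbb P(X=x)\le e^{-\sqrt x}$ for all $x$. Equip it with the total variation distance.

**Corollary 1 (A fixed distribution).** *Fix $\zeta$. For every sequence of balanced fold estimators,*
$$\limsup_{n\to\infty}\ n\,\mathbb E_P(\hat\tau_{\rm DP}-\tau(P))^2=\infty$$
*for all $P$ in a dense $G_\delta$ subset of $\mathcal P_\infty$. Yet some $\zeta$-GDP estimator has mean squared error $O(1/n)$ uniformly on $\mathcal P_\infty$.*

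### 4.2 General Framework

One might try to escape Theorem 1 by overlapping the folds, using jackknife weights, or clipping around a private pilot estimate. The following class allows all of these.

**Definition 1 (Block-sum mechanism).** The mechanism draws a seed independent of the data and runs for a fixed finite number of rounds. In round $t$, based on the seed and earlier outputs, it chooses for each $S\subseteq[n]$ a map $h_{t,S}$ from the records $\mathcal D_S$ into a common Euclidean space. It then observes
$$O_t=\sum_{S\subseteq[n]}h_{t,S}(\mathcal D_S)+\xi_t,$$
with independent $\xi_t\sim\mathcal N(0,I)$. Let $b_{t,S}$ be the diameter of the range of $h_{t,S}$, and let $\Delta_{t,i}=\sum_{S\ni i}b_{t,S}$. The mechanism has *budget* $\zeta$ if, for every seed and every sequence of outputs,
$$\sum_t\Delta_{t,i}^2\le\zeta^2\qquad\text{for all }i.\tag{2}$$
Its estimate is any function of the seed and the outputs.

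Condition (2) is the usual Gaussian privacy accounting when only the range of each block statistic is known. The class contains Gaussian perturbation of sufficient statistics and full-batch noisy gradient descent with clipping. It also contains subsample-and-aggregate with adaptively clipped means, or with medians found by noisy binary search.

Every fold estimator is a block-sum mechanism with budget $2\zeta$, after division by $\sigma$. Indeed, a record appears in at most $(K-1)^2+2n(K-1)$ terms of (1). Each has diameter at most $2b/(n(K-1)^2)$, so these diameters sum to at most $2\zeta\sigma$.

Let $R_{\rm block}$ be the infimum of the risk over block-sum mechanisms with budget $\zeta$.

**Theorem 2 (Adaptive block sums).**
$$1\wedge\Big(\frac1n+\frac{d^2}{n^2\zeta^2\log^8(ed)}\Big)\ \lesssim\ R_{\rm block}\ \lesssim\ 1\wedge\Big(\frac1n+\frac{d^2}{n^2\zeta^2}\Big).$$

The proof separates blocks by size. Blocks with more than $5n\zeta$ records are so expensive under (2) that their total signal is hidden by the noise. A smaller block contains few records from a level of probability about $1/(n\zeta)$. The law of the whole transcript is then nearly a low-degree polynomial in that level's parameters, and moment matching applies.

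The following elementary benchmark shows that the cost comes from the method. It is a stratified estimator with capped weights, close in spirit to private matching.

**Proposition 1.** *Some $\zeta$-GDP estimator has risk $\lesssim1/n+d^2/n^2+1/(n\zeta)^2$.*

For $d\asymp\sqrt n$ and $\zeta=n^{-1/2}$, this risk is $O(1/n)$, while every block-sum mechanism has risk $\gtrsim\log^{-8}n$. The separation concerns small budgets, which arise when one database serves many studies. At a constant budget, the lower bound in Theorem 2 is no stronger than the non-private one.

### 4.3 Unequal Folds

The privacy proof for (1) does not require balanced folds. This freedom is enough to close the polynomial gap between Theorems 1 and 2.

**Theorem 3 (Geometric folds).**
$$1\wedge\Big(\frac1n+\frac{d^2}{n^2\zeta^2\log^8(ed)}\Big)\ \lesssim\ R_{\rm fold}\ \lesssim\ 1\wedge\Big(\frac1n+\frac{d^2\log^6n}{n^2\zeta^2}\Big).$$

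The construction uses many small folds for a preliminary estimate and a few large folds to correct its bias. The corrections are small, so they fit within the weight of order $1/K$ that (1) gives each fold.

**Remark 1 (Other nuisance models).** The lower bounds hold in any model that contains $\mathcal P_d$ after recoding the levels. When the covariate law is unrestricted, this includes decision trees with $d+1$ leaves. It also includes linear outcomes with logistic propensities on the unit ball of $\mathbb R^{d+1}$, by coding levels as basis vectors.

**Remark 2 (Scope).** The learners in our upper bounds return constant functions that encode a contribution to the ATE. They are admissible in (1), but do not estimate the nuisance functions. Theorem 2 uses Gaussian noise and condition (2). It makes no claim about Laplace noise, data-dependent sensitivity, or amplification by subsampling.

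## 5 Conclusion

Even with the best learners, the accuracy of private fold ensembles depends on the complexity of the confounding. Balanced folds incur an error of order $\sqrt{d/(n\zeta)}$, up to a logarithm that we identify. Unequal folds reduce this to $d/(n\zeta)$ up to logarithms, and no adaptive use of Gaussian block sums does substantially better. The exact logarithmic factors in Theorems 2 and 3 remain open.

## A The Hard Distributions

The term $1/n$ in every lower bound is the usual bound for a Bernoulli mean, obtained by taking $X=0$, $\pi=1/2$ and $\mu_0=0$. The other terms come from the following construction.

### A.1 Two priors

**Lemma 1.** *Let $L\ge1$ be an integer and $\alpha=1/(40L^2)$. There are probability measures $\nu_0,\nu_1$ on $[0,1]$, both with mean $\alpha$, whose moments agree up to order $L$ and which satisfy*
$$\int\frac{u}{\alpha+u}\,d(\nu_0-\nu_1)\ge\frac18.$$

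*Proof.* Let $f(u)=\alpha/(\alpha+u)$ on $[\alpha,1]$. Suppose that a polynomial $Q$ of degree at most $L$ is within $1/16$ of $f$. Then $|Q|\le9/16$ and $Q(\alpha)-Q(3\alpha)\ge1/8$. Markov's polynomial inequality gives
$$|Q'|\le\frac{2L^2}{1-\alpha}\cdot\frac9{16}\le2L^2.$$
Hence $1/8\le4\alpha L^2=1/10$, a contradiction.

By Hahn–Banach and Riesz, some signed measure of norm one annihilates these polynomials and integrates $f$ to at least $1/16$. It has total mass zero, so it equals $(\rho_0-\rho_1)/2$ for probability measures $\rho_0,\rho_1$. Set $\nu_i(du)=(\alpha/u)\rho_i(du)$ on $[\alpha,1]$, and put the remaining mass at $0$. Then $\int u^jd\nu_i=\alpha\int u^{j-1}d\rho_i$ for $j\ge1$, and $\int\frac u{\alpha+u}d\nu_i=\int f\,d\rho_i$. ∎

### A.2 Separation of the treatment effects

Fix $p\in(0,1]$, a base law $P^*$ with overlap $\eta$, and $D$ levels $x_1,\dots,x_D$ of probability zero under $P^*$. For $u\in[0,1]^D$, draw a record from $P_u$ as follows. Each $j\in[D]$ independently proposes
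$$(x_j,1,1),\quad(x_j,1,0),\quad(x_j,0,0)$$
with respective probabilities
$$p\alpha/3,\qquad pu_j/3,\qquad p(2\alpha+u_j)/3,\tag{3}$$
and otherwise proposes nothing. The record is the proposal with the smallest index. If there is no proposal, it is drawn from $P^*$.

At level $x_j$, the propensity is $(\alpha+u_j)/(3\alpha+2u_j)\in[1/3,1/2]$. The outcome means are $\mu_1=\alpha/(\alpha+u_j)$ and $\mu_0=0$. In particular, $P_u\in\mathcal P_d$ when $P^*$ is supported on level $0$, $x_j=j$ and $D\le d$.

**Lemma 2.** *Suppose $Dp\le L^2$. Let $G$ be the mean of $\tau(P_u)$ under $\nu_1^{\otimes D}$ minus its mean under $\nu_0^{\otimes D}$. Then $G\ge Dp/(1920L^2)$. Under either prior, $\operatorname{Var}\tau(P_u)\lesssim G^2L^2/D$.*

*Proof.* Put
$$s(u)=p\Big(\alpha+\frac{2u}3\Big),\qquad g(u)=\frac{\alpha s(u)}{\alpha+u}=\frac{p\alpha}3\Big(3-\frac u{\alpha+u}\Big),$$
and $\Pi_j=\prod_{l<j}(1-s(u_l))$. Then
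$$\tau(P_u)=\sum_{j=1}^D\Pi_j\,g(u_j)+\Pi_{D+1}\tau(P^*).$$
Under both priors, $\Pi_j$ is independent of $u_j$ and has mean $(1-5p\alpha/3)^{j-1}\ge1/2$. Lemma 1 gives $G\ge Dp\alpha/48$, which is the first claim.

As a function of $u_j$, the ATE is a constant plus $\Pi_j[g(u_j)+(1-s(u_j))\tau']$, where $\tau'\in[-1,1]$ does not depend on $u_j$. Replacing $u_j$ by $u_j'$ thus changes it by at most $p\alpha/3+2p|u_j-u_j'|/3$. Since $\mathbb Eu_j^2\le\alpha$, the Efron–Stein inequality bounds the variance by $Dp^2\alpha\lesssim G^2L^2/D$. ∎

### A.3 Changing one coordinate

We pass from $\nu_0^{\otimes D}$ to $\nu_1^{\otimes D}$ by changing the prior of one coordinate $j$ at a time. Condition on the other coordinates, on all their proposals, and on the draws from $P^*$. Let $\mathcal D^\circ$ be the dataset obtained if $j$ never proposes.

Generate the proposals of $j$ in two stages. First, put each record index in a set $W$ independently with probability $p$. The law of $W$ does not involve $u_j$. Second, give each $i\in W$ an independent *mark* $w_i$. The mark is one of the three proposals, with the probabilities (3) divided by $p$, or no proposal. The resulting dataset $\mathcal D(w)$ agrees with $\mathcal D^\circ$ outside $W$, and its record $i\in W$ depends only on $w_i$.

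Say that a function of $w$ has *degree at most $L$* if it is a sum of functions of at most $L$ marks each. The mark probabilities are affine in $u_j$, so the expectation of such a function is a polynomial of degree at most $L$ in $u_j$. Consequently:

> **(M)** Given $W$, a function of degree at most $L$ has the same expectation under $u_j\sim\nu_0$ and under $u_j\sim\nu_1$.

We will also use $\mathbb P(\mathrm{Bin}(n,p)\ge l)\le\binom nlp^l\le(enp/l)^l$.

## B Lower Bounds for Balanced Folds

### B.1 Bias of a bounded statistic

**Lemma 3.** *There is a constant $M_0\ge2$ with the following property. Let $M\ge M_0$, $L=\lceil4\log M\rceil$, $p=L/(24M)$ and $Dp\le L^2$. For any base law and any statistic $H$ of at most $3M$ records with $|H|\le M$, some $u$ satisfies*
$$|\mathbb E_{P_u}H-\tau(P_u)|\gtrsim\frac D{M\log M}.$$

*Proof.* If $|W|\le L$, every function of the marks has degree at most $L$. Moreover,
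$$\mathbb P(|W|>L)\le(e/8)^L\le e^{-L}\le M^{-4}.$$
By (M), changing the prior of one coordinate changes the mean of $H$ by at most $2M^{-3}$. Changing all of them changes it by at most $2DM^{-3}$.

The mean of $\tau(P_u)$ changes by $G\ge D/(46080ML)$, which exceeds $4DM^{-3}$ for large $M$. Under one of the two priors, the average bias therefore has absolute value at least $G/4$. ∎

### B.2 Lower bound in Theorem 1

With balanced folds, each score in (1) is bounded by $b\ge1$ and depends on at most $5n/K$ records. Average over the learners' randomness and relabel the records in each term. This gives a single statistic $H$ of at most $5n/K$ records such that $|H|\le b$ and $\mathbb E_PH=\mathbb E_P\hat\tau_{\rm DP}$ for every $P$.

Apply Lemma 3 with $M=M_0\vee(2bn/K)$ and $D=d\wedge\lfloor L^2/p\rfloor$. We obtain
$$\text{worst-case bias}\gtrsim1\wedge\frac d{M\log M},\qquad\sigma\ge\frac{2b}{K\zeta}\gtrsim\frac M{n\zeta}.$$
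Define $\rho>0$ by
$$\rho^2=1\wedge\frac d{n\zeta\log(e+n\zeta)}.\tag{4}$$
If $M\ge\rho n\zeta$, then $\sigma\gtrsim\rho$. Otherwise,
$$\frac d{M\log M}\ge\frac d{\rho n\zeta\log(e+n\zeta)}\ge\rho.$$
In both cases the risk is $\gtrsim\rho^2$. ∎

### B.3 Proof of Corollary 1

The space $\mathcal P_\infty$ is closed in $\ell_1$, hence complete. The functional $\tau$ is Lipschitz on it. Indeed, each term $\mathbb P(X=x)\mu_a(x)$ has bounded derivatives in the four cell probabilities, on the convex cone defined by overlap. For each $n$, the mean squared error of (1) is therefore continuous in $P$. So the sets
$$F_c=\{P:\ n\,\mathbb E_P(\hat\tau_{\rm DP}-\tau(P))^2\le c\text{ for all }n\},\qquad c=1,2,\dots,$$
are closed. By Baire's theorem, it suffices to show that each has empty interior.

Suppose that $F_c$ contains a ball. We may take its center $P^*$ to have finite support, since relabeling all large levels as $0$ preserves the constraints. As $F_c$ is nonempty, $\sigma^2\le c/n$, and hence $2bn/K\le M:=\zeta\sqrt{cn}$.

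For large $n$, apply Lemma 3 with this $M$, base $P^*$, and the first $D=\lfloor(\log M)^2/8\rfloor$ levels above the support of $P^*$. These levels satisfy $x\le(\log M)^2/4$, so their probabilities are at most $p\le M^{-1/2}\le e^{-\sqrt x}$. The other probabilities do not increase. Thus $P_u\in\mathcal P_\infty$, and its distance from $P^*$ is at most $Dp\to0$.

Eventually every $P_u$ lies in $F_c$, and so has bias at most $\sqrt{c/n}$. Lemma 3 gives a bias of order at least $\log n/\sqrt n$, a contradiction.

For the last claim, use the estimator of Proposition 1. Its definition in Appendix C does not involve $d$, and it is bounded before noise is added. Relabeling the levels above $\lceil25\log^2n\rceil$ as $0$ changes both $\tau$ and the law of the sample by $O(n^{-2})$. Proposition 1 with $d=\lceil25\log^2n\rceil$ then gives error $O(1/n)$. ∎

## C Analysis of a Low-Bias Statistic

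**Lemma 4.** *For integers $m\ge2$ and $1\le q\le1+\log m$, there is a statistic $T_{m,q}$ of $m$ records with sensitivity $\lesssim4^q/m$ such that, uniformly on $\mathcal P_d$,*
$$|\mathbb ET_{m,q}-\tau|\lesssim\frac d{mq},\qquad\operatorname{Var}T_{m,q}\lesssim\frac1m+\frac{dq16^q}{m^2}.$$

*Proof.* **Weights.** For integers $s\ge0$, let
$$v(s)=\frac{(-2)^s}{q(s+1)}\binom q{s+1}.$$
Then $v(0)=1$, $|v|\le3^q$, and $v(s)=0$ for $s\ge q$. The Laguerre polynomial $\mathcal L_q(y)=\sum_j\binom qj(-y)^j/j!$ satisfies $|\mathcal L_q(y)|\le e^{y/2}$ for $y\ge0$ (Szegő, 1975, §7.21). For $N\sim\mathrm{Poi}(\lambda)$, it follows that
$$\lambda|\mathbb Ev(N)|=\frac{e^{-\lambda}|1-\mathcal L_q(2\lambda)|}{2q}\le\frac1q.\tag{5}$$

**Construction.** First take a sample of independent random size $\tilde m\sim\mathrm{Poi}(m/2)$, so that the cell counts are independent Poisson variables. For level $x$ and arm $a$, let $N$ count the records in that arm, $R$ those among them with $Y=1$, and $N'$ the records in the other arm. With $\kappa=8/\eta$ and $0/0=0$, set
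$$\phi_{xa}=R+\min\{N',\kappa(N+q)\}\,(1-v(N))\frac RN,\qquad T^\circ=\frac2m\sum_x(\phi_{x1}-\phi_{x0}).$$
Write $\lambda=\mathbb EN$ and $\lambda'=\mathbb EN'$. Overlap gives $\lambda'\le\lambda/\eta$.

**Bias.** Suppose first that the minimum is replaced by $N'$. Since $1-v(0)=0$, the mean of $\phi_{xa}$ is then
$$(\lambda+\lambda')\mu_a(x)-\lambda'\mu_a(x)\,\mathbb Ev(N).$$
The first term is the target, and the second is at most $1/(\eta q)$ in absolute value by (5).

To control the minimum, let $t=\eta/4$. Then $t\kappa=2$ and
$$\mathbb Ee^{tN'-2N}=\exp\{\lambda'(e^t-1)-\lambda(1-e^{-2})\}\le1.$$
The minimum therefore changes the mean by at most
$$(1+3^q)\,\mathbb E(N'-\kappa N-\kappa q)_+\le(1+3^q)\,t^{-1}e^{-2q}\lesssim1/q.$$
Summing over $x$ and $a$ gives $|\mathbb ET^\circ-\tau|\lesssim d/(mq)$.

**Increments.** Add one record at level $x$. If $N\ge q$, then $v$ vanishes before and after. The minimum is at most $2\kappa N$ and changes by at most $\kappa$, while $R/N$ changes by at most $1/(N+1)$. So $\phi_{xa}$ changes by at most $1+3\kappa$. If $N<q$, the second term of $\phi_{xa}$ is at most $2\kappa q(1+3^q)$ in absolute value, before and after. In all cases,
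$$|\text{change in }\phi_{xa}|\lesssim1+4^q\,\mathbf 1\{N<q\}.\tag{6}$$

**Variance.** For a vector $\mathbf N$ of independent Poisson counts with means $\lambda_i$, the Poincaré inequality states that $\operatorname{Var}f(\mathbf N)\le\sum_i\lambda_i\mathbb E(f(\mathbf N+e_i)-f(\mathbf N))^2$ (Last and Penrose, 2017, Ch. 18). Also, $\lambda\mathbb P(N<q)=\mathbb E[N\mathbf 1\{N\le q\}]\le q$. With (6), these give
$$\operatorname{Var}\phi_{xa}\lesssim m\,\mathbb P(X=x)+q16^q.$$
Independence across levels yields the stated variance bound for $T^\circ$.

**Fixed sample size.** Use the first $\tilde m$ records of an i.i.d. sequence, and define
$$T_{m,q}=\mathbb E\big[T^\circ\mathbf 1\{\tilde m\le m\}\mid Z_1,\dots,Z_m\big].$$
Since $|T^\circ|\lesssim3^q\tilde m/m$ and $q\le1+\log m$, Poisson tail bounds give $\mathbb E[(T^\circ)^2\mathbf 1\{\tilde m>m\}]\lesssim m^{-4}$. The bias and variance bounds thus carry over. The sensitivity bound follows from (6), because a replacement is one removal and one addition. ∎

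**Proof of Proposition 1.** Apply the Gaussian mechanism to $T_{n,1}$. ∎

**Constant learners.** Suppose that the learner on fold $k$ returns the constant functions $\hat\mu_1^{(k)}=-\hat\mu_0^{(k)}=c_k/2$. Before noise, the G-Formula estimate is
$$\sum_k\omega_kc_k,\qquad\omega_k=\frac{n-|\mathcal I_k|}{n(K-1)},\qquad\sum_k\omega_k=1.\tag{7}$$
Taking $K=n$, $B_\mu=1$ and $c_k=0$ shows that $R_{\rm bal}\lesssim1$.

**Upper bound in Theorem 1.** We may now assume that $\rho$ in (4) is below a small constant. Then $m=\lfloor\rho n\zeta\rfloor$ is large, $m\le n/2$, and $\log m\asymp\log(e+n\zeta)$.

Take $q=\lceil(\log m)/10\rceil$, so that $q16^q\lesssim\sqrt m$. The statistic $T=T_{m,q}$ has bias $\lesssim d/(m\log m)\lesssim\rho$, which we may assume is at most $1/2$. McDiarmid's inequality gives
$$\mathbb P(|T-\mathbb ET|>t)\le2e^{-ct^2\sqrt m}$$
for a constant $c>0$. Clipping $T$ to $[-2,2]$ therefore changes its mean by $O(m^{-2})$, and does not increase its variance.

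Use $K=\lfloor n/m\rfloor$ folds whose sizes differ by at most one. Let $c_k$ be the clipped statistic on the first $m$ records of fold $k$, and take $B_\mu=1$. The bias of (7) is $\lesssim\rho$, and $\sigma\lesssim m/(n\zeta)\le\rho$. The variance of (7) is
$$\lesssim\frac mn\Big(\frac1m+\frac d{m^{3/2}}\Big)=\frac1n+\frac d{n\sqrt m}\lesssim\frac1n+\rho^2.\qquad∎$$

## D Proof of Theorem 2

### D.1 Upper bound

Draw $\tilde m\sim\mathrm{Poi}(n/2)$, and output $0$ if $\tilde m>n$. Otherwise, release the $4(d+1)$ cell counts of the first $\tilde m$ records with independent $\mathcal N(0,2/\zeta^2)$ noise. This is a block-sum mechanism with budget $\zeta$.

Round each count to the nearest nonnegative integer, which at most doubles its error. Evaluate $T^\circ$ on these counts with $m=n$ and $q=1$. By (6), $T^\circ$ is $O(1/n)$-Lipschitz in the $\ell_1$ norm of the counts. The proof of Lemma 4 then gives risk $\lesssim1/n+d^2/(n\zeta)^2$. The constant estimate $0$ has risk at most $1$.

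### D.2 Lower bound

Suppose that two procedures observe $F_t+\xi_t$ and $F_t'+\xi_t$, where the drifts $F_t,F_t'$ are functions of the past. Let $Q,Q'$ be the laws of their transcripts. The chain rule for relative entropy and Pinsker's inequality give
$$\mathrm{TV}(Q,Q')^2\le\tfrac14\,\mathbb E_Q\sum_t\|F_t-F_t'\|^2.\tag{8}$$

**Step 1: Bounded parameters.** By (2) and (8), changing one record changes the transcript law by at most $\zeta/2$. Take $X=0$, $\pi=1/2$, $\mu_0=0$ and $\mu_1\in\{0,1/(n\zeta)\}$. The two samples can be coupled to differ in $1/(2\zeta)$ records on average, so their transcript laws are within $1/4$. The risk is therefore $\gtrsim1/(n\zeta)^2$.

This proves the claim if $d$ or $n\zeta$ is bounded. From now on both exceed a large constant. Use Appendix A with
$$r=\lceil4\log d\rceil,\qquad L=2r^2,\qquad p=\frac1{100n\zeta},\qquad D=d\wedge\lfloor L^2/p\rfloor.$$

**Step 2: Large blocks.** Replace every $h_{t,S}$ with $|S|>5n\zeta$ by its value on a fixed dataset. The drift in round $t$ changes by at most
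$$\sum_{|S|>5n\zeta}b_{t,S}\le\frac1{5n\zeta}\sum_i\Delta_{t,i}.$$
By Cauchy–Schwarz and (2), the squares of these changes sum to at most $1/25$. By (8), the transcript law changes by at most $1/10$ on every dataset. In Steps 3–5 we work with this modified mechanism, which still satisfies (2).

**Step 3: One coordinate.** Condition as in Appendix A.3, and also on the seed. We show that changing the prior of $u_j$ changes the transcript law by $O(e^{-r/2})$.

The binomial bound gives $\mathbb P(|W|>r\vee\zeta^{-1})\le e^{-r}$. If $|W|\le r$, the two conditional laws coincide by (M). It remains to treat sets with $|W|\le1/\zeta$.

Let $F_t^\circ$ and $Q^\circ$ be the drift and transcript law on $\mathcal D^\circ$. Neither depends on $W$. Write $\mathbb E^\circ$ for expectation under $Q^\circ$, and $Q_w$ for the transcript law on $\mathcal D(w)$. Define, as a function of the past,
$$f_t(w)=\sum_{S:\,|S\cap W|\le r}\big[h_{t,S}(\mathcal D(w)_S)-h_{t,S}(\mathcal D^\circ_S)\big].$$
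Let $\widetilde Q_w$ be the transcript law with drift $F_t^\circ+f_t(w)$. Blocks that miss $W$ contribute nothing to $f_t$. Hence, for every transcript,
$$\sum_t\|f_t(w)\|^2\le\sum_t\Big(\sum_{i\in W}\Delta_{t,i}\Big)^2\le|W|^2\zeta^2\le1.\tag{9}$$

**Step 4: Polynomial approximation.** The density of $\widetilde Q_w$ with respect to $Q^\circ$ is $e^{U_w}$, where
$$U_w=\sum_t\langle f_t(w),O_t-F_t^\circ\rangle-\frac12\sum_t\|f_t(w)\|^2.$$
Under $Q^\circ$, the vectors $O_t-F_t^\circ$ are independent standard Gaussians. The exponential martingale and (9) give $\mathbb E^\circ e^{\theta U_w}\le e^{\theta^2/2+|\theta|/2}$ for every real $\theta$. In particular,
$$\mathbb E^\circ e^{4|U_w|}\le2e^{10}.\tag{10}$$

Fix the transcript. This fixes all the adaptive choices, so $f_t$ has degree at most $r$ in $w$, and $U_w$ has degree at most $2r$. The Taylor polynomial $\sum_{l\le r}U_w^l/l!$ thus has degree at most $L$. By (M), it has the same expectation under both priors. Its error is at most
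$$\frac{|U_w|^{r+1}}{(r+1)!}e^{|U_w|}\le3^{-r}e^{4|U_w|}.$$
Integrating with (10), the two mixtures of $\widetilde Q_w$ are within $O(3^{-r})$ in total variation.

**Step 5: The omitted blocks.** Define the function of the transcript
$$V_W=\sum_t\Big(\sum_{S:\,|S\cap W|>r}b_{t,S}\Big)^2.$$
As in (9), $V_W\le1$. By (8), Cauchy–Schwarz and (10),
$$\mathrm{TV}(\widetilde Q_w,Q_w)^2\le\tfrac14\mathbb E^\circ[e^{U_w}V_W]\lesssim(\mathbb E^\circ V_W)^{1/2}.\tag{11}$$
Every block in $V_W$ contains some $i\in W$. Applying Cauchy–Schwarz over $i$ gives
$$V_W\le|W|\sum_t\sum_{i\in W}\Delta_{t,i}\sum_{S\ni i}b_{t,S}\,\mathbf 1\{|S\cap W|>r\}.$$
For a fixed block $S\ni i$ with $|S|\le5n\zeta$,
$$\mathbb P(i\in W,\ |S\cap W|>r)\le p\,(p|S|)^r\le p\,20^{-r}.$$
For each fixed transcript, condition (2) therefore gives
$$\mathbb E_W\big[V_W\mathbf 1\{|W|\le1/\zeta\}\big]\le\zeta^{-1}p\,20^{-r}\sum_{i,t}\Delta_{t,i}^2\le20^{-r}.$$
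Because $Q^\circ$ does not depend on $W$, we may exchange $\mathbb E_W$ and $\mathbb E^\circ$. By (11) and Jensen's inequality, replacing $Q_w$ by $\widetilde Q_w$ costs $O(20^{-r/4})$ on average. Together with Step 4, this proves the bound $O(e^{-r/2})$ announced in Step 3.

**Step 6: Conclusion.** Summing over the $D$ coordinates gives a distance $O(De^{-r/2})=O(1/d)$, which is at most $1/10$. By Step 2, the transcript laws of the original mechanism under the two priors are within $3/10$.

The ratio $L^2/D\le(L^2/d)\vee2p$ is small. By Lemma 2 and Chebyshev's inequality, under either prior $\tau(P_u)$ is within $G/4$ of its mean with probability at least $9/10$.

Test between the priors by comparing $\hat\tau$ with the midpoint of the two means. The two error probabilities sum to at least $7/10$. Hence, under one of the priors, $|\hat\tau-\tau(P_u)|\ge G/4$ with probability at least $1/4$. The risk is at least $G^2/64$, and
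$$G\gtrsim1\wedge\frac{dp}{L^2}\asymp1\wedge\frac d{n\zeta\log^4d}.\qquad∎$$

## E Proof of Theorem 3

The lower bound follows from Theorem 2 with budget $2\zeta$. For the upper bound, put $\ell=\lceil\log_2n\rceil$. We may assume $d\ell^3\le n/4$, since otherwise $R_{\rm fold}\lesssim1$ suffices.

### E.1 The stratified estimator

In a sample of size $m\le n$, let $N_x$ and $N_{xa}$ be the counts by level and by level and arm. Let $\bar Y_{xa}$ be the corresponding outcome mean, set to $0$ if $N_{xa}=0$. Define
$$\hat\tau_m=\frac1m\sum_xN_x(\bar Y_{x1}-\bar Y_{x0})\in[-1,1].$$
Let $\psi$ be the AIPW score with the true nuisance functions. It is bounded and has mean $\tau$. Put
$$E_m=\hat\tau_m-\frac1m\sum_{i=1}^m\psi(Z_i).$$

**Lemma 5.** *There is a constant $C_1$ such that $|E_m|\le C_1d\ell/m$ with probability $1-O(n^{-3})$. Moreover, $\operatorname{Var}E_m\lesssim d\ell^2/m^2$.*

*Proof.* Write $\pi_1=\pi$ and $\pi_0=1-\pi$. Direct expansion gives $E_m=m^{-1}\sum_x(e_{x1}-e_{x0})$, where
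$$e_{xa}=\Big(N_x-\frac{N_{xa}}{\pi_a(x)}\Big)\big(\bar Y_{xa}-\mu_a(x)\big).$$
Always $|e_{xa}|\le N_x/\eta$. By Hoeffding's inequality, outside an event of probability $4n^{-4}$,
$$|N_{xa}-N_x\pi_a(x)|\le\sqrt{2N_x\ell},\qquad N_{xa}\big(\bar Y_{xa}-\mu_a(x)\big)^2\le2\ell.$$
If $N_x>8\ell/\eta^2$, these inequalities imply $N_{xa}\ge\eta N_x/2$, and hence $|e_{xa}|\lesssim\ell$. For smaller $N_x$ the same bound is immediate. A union bound proves the first claim. We also get $\mathbb Ee_{xa}^2\lesssim\ell^2$.

Given the covariates, different levels are independent. The mean conditional variance of $E_m$ is therefore $\lesssim d\ell^2/m^2$.

The conditional mean of $e_{xa}$ is $-\mu_a(x)N_x(1-\pi_a(x))^{N_x}$. So the conditional mean of $E_m$ is $m^{-1}\sum_xF_x(N_x)$ for functions with $|F_x(s)|\le2s(1-\eta)^s$. By the leave-one-out form of Efron–Stein, its variance is at most
$$\frac1{m^2}\sum_x\mathbb E\Big[N_x\big(F_x(N_x)-F_x(N_x-1)\big)^2\Big]\lesssim\frac d{m^2}.\qquad∎$$

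### E.2 The folds and the learners

Let $m_j=2^jd\ell^3$. Create
$$K_0=\Big\lfloor\frac n{2m_0}\Big\rfloor\text{ folds of size }m_0,\qquad K_j=\Big\lfloor\frac n{2\ell m_j}\Big\rfloor\text{ folds of size }m_j\quad(j\ge1).$$
Let $J$ be the largest index with $K_J\ge1$. Then $J\le\ell$ and $m_J>n/(4\ell)$. These folds use at most $n$ records. Put each remaining record in a fold of its own.

Assign a contribution $g_k$ to each fold.

- A fold of size $m_0$ contributes $\hat\tau_{m_0}/K_0$.
- A fold of size $m_j$ with $j\ge1$ computes
$$\delta_j=\hat\tau_{m_j}(\text{fold})-\tfrac12\hat\tau_{m_{j-1}}(\text{first half})-\tfrac12\hat\tau_{m_{j-1}}(\text{second half}).$$
It clips $\delta_j$ at $\pm3C_1d\ell/m_j$ and divides the result by $K_j$.
- A leftover fold contributes $0$.

**Bias.** The averages of $\psi$ cancel in $\delta_j$, leaving the same combination of remainders $E_m$. By Lemma 5, clipping occurs with probability $O(n^{-3})$. Since $|\delta_j|\le2$, the expectations telescope to
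$$\mathbb E\sum_kg_k=\mathbb E\hat\tau_{m_J}+O(\ell n^{-3})=\tau+O(d\ell^2/n).$$
The last equality uses Lemma 5 and the boundedness of $E_{m_J}$.

**Variance.** The folds are independent, and clipping does not increase variance. Thus
$$\operatorname{Var}\sum_kg_k\lesssim\frac1{K_0m_0}+\sum_{j=1}^J\frac{d\ell^2}{K_jm_j^2}\lesssim\frac1n+\sum_{j\ge1}\frac{d\ell^3}{nm_j}\lesssim\frac1n.$$

**Noise.** There is a deterministic $\gamma\asymp d\ell^3/n$ such that $\gamma\ge1/K_0$ and $|g_k|\le\gamma$ on every dataset. Each fold has at most $n/2$ records, so the weights in (7) satisfy $\omega_k\ge1/(2K)$.

Take $c_k=g_k/\omega_k$ and $B_\mu=K\gamma\ge1$. The constant learners $\pm c_k/2$ are then bounded by $B_\mu$, and (7) equals $\sum_kg_k$. The noise prescribed by (1) is
$$\sigma=\frac{4K\gamma}\zeta\Big(\frac1n+\frac1{K-1}\Big)\le\frac{12\gamma}\zeta\lesssim\frac{d\ell^3}{n\zeta}.$$
Adding the squared bias, the variance and $\sigma^2$ proves the theorem. ∎
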